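# Message Authentication over a Quantum Wiretap Channel at the Entanglement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message authentication code (MAC) lets Bob check that a message came from Alice, with whom he shares a key. Chen, Jiang and Qin sent the message over an insecure noiseless channel and its tag over a wiretap channel. They observed that the secrecy capacity need not limit such a scheme, because Bob only has to verify the tag. We study this advantage for finite-dimensional quantum wiretap channels. The noiseless channel remains classical, while the attacker holds the whole environment of the noisy channel and may measure it before forging. The message length can be exponential in the number of noisy channel uses, and we call its best exponent the authentication capacity.

Let $\Gamma$ be the largest entanglement cost of a state that one channel use creates between Alice and Bob. With key rate $\kappa$ and private randomness rate $\mu$, the capacity is at most $\kappa+\mu+\Gamma$. We attain this bound, reusing one key polynomially many times, whenever the quantum capacity is positive and some input achieving $\Gamma$ has coherent information at least $\mu$. For $\mu=0$ this covers every degradable channel of positive secrecy capacity. For example, the qubit erasure channel with erasure probability $p<1/2$ then has capacity $\kappa+1-p$, although its secrecy capacity is $1-2p$.

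## I. Introduction

A MAC protects a message against an attacker Oscar who sits between Alice and Bob. Oscar may alter what Alice sends (*substitution*) or contact Bob in her name (*impersonation*). We place no bound on his computing power. Over noiseless channels, this kind of security wears out the key, so a short key serves only a few messages [2]. The key must also grow with the logarithm of the message length [3]. We ask how far a noisy channel can lift these two limits together.

### A. Related works

Lai, El Gamal and Poor [4] made the key reusable by hiding it with a wiretap code. Chen, Jiang and Qin [1] added a free but insecure noiseless channel and charged only for uses of the wiretap channel $X\to(Y,Z)$. When $I(X;Y)>I(X;Z)$, their code carries nearly $H(X|Z)$ tag bits per use, in place of $H(X|Z)-H(X|Y)$. Bob tests the tag without having to recover it. Later papers treat explicit codes [5], key consumption [6], and interactive keyless protocols [7].

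Testing without decoding is also the subject of identification [8], which has secret versions [9] and quantum versions [10], [11], [12]. The closest coding result to ours is due to Hayden and Winter [13]. They identify at the quantum mutual information rate while the environment learns almost nothing, provided that the coherent information is positive or a noiseless side channel is added. Singh [14] proved a converse that is tight for low noise. In these problems the false message is fixed in advance. A forger can wait, measure the environment so as to steer Bob's state, and only then choose his message.

The entanglement cost [15] measures the resources needed to create a state. Its channel version measures the resources needed to simulate a channel, and bounds the quantum capacity from above [16]. We know of no earlier coding theorem in which it is the achievable rate of an authentication or identification task. Our proof uses a recent inequality for this cost [17].

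### B. Contribution

We carry the model of [1] to a quantum channel $A\to BE$, where Bob receives $B$ and Oscar receives the entire environment $E$. Unlike the attacker in [1], Oscar may use his current channel output to choose the substitution. Let $R$ purify an input $\rho$, and let $\omega_\rho$ be the resulting state of $RB$. The relevant quantity is

$$\Gamma=\max_\rho E_C(\omega_\rho)=\max_\rho\lim_{n\to\infty}\frac1n\min_{E^n\to Z}H(R^n|Z),$$

where the minimum is over measurements. This is Oscar's equivocation after measuring, the counterpart of $H(X|Z)$ in [1]. Here it governs $\frac1n\log\log|\mathcal M|$, for a message set $\mathcal M$ and $n$ channel uses.

Let $\kappa$ and $\mu$ be the rates of the key and of Alice's private coins. We prove the following.

- For every channel, a secure MAC has exponent at most $\kappa+\min\{\mu,\Gamma\}+\Gamma$ (Theorem 3).
- If the quantum capacity is positive, the exponent $\kappa+\mu+E_C(\omega_\rho)$ is achievable for every $\rho$ with coherent information at least $\mu$ (Theorem 2).
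- With a key of polynomial length, no secure MAC exists if the secrecy capacity is zero. No deterministic one exists if the quantum capacity is zero (Theorem 4).

For $\mu=0$, these results settle all degradable channels and all qubit Pauli channels with error entropy below one bit. They also settle every channel accompanied by a large enough noiseless quantum channel, to whose capacity it adds exactly $\Gamma$. We do not determine the capacity of every channel, nor the capacity with unlimited private coins.

The main difficulty is to keep doubly exponentially many tags apart against every measurement of Oscar. We give the tags subspaces of Bob's system that, for $\mu=0$, are pairwise almost orthogonal in operator norm. Gaussian concentration alone gives too few of them. The key step is that a random codeword which lands near a given subspace, by any but the least likely deviations, also distorts the norms of some vectors. Such codewords can be discarded in advance.

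Section II collects tools and Section III gives the model. Section IV describes the MAC, Section V proves its security, and Section VI proves the upper bounds and the capacity formula. Section VII concludes. The random coding theorem is proved in the Appendix.

## II. Preliminaries

The following conventions are used throughout.

- Hilbert spaces are finite dimensional. We write $AB$ for $A\otimes B$ and $A^n$ for $A^{\otimes n}$, and omit identity factors.
- Logarithms are binary, $[L]=\{1,\dots,L\}$, and $h$ is the binary entropy. A function is *negligible* if it is $n^{-\omega(1)}$.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the trace norm.
- $\mathrm{SR}(\theta)$ is the Schmidt rank of a bipartite vector. The *Schmidt probabilities* of a unit vector are the eigenvalues of its marginal.
- The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. By monotonicity under measurement, every $0\le D\le1$ satisfies

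$$F(\rho,\sigma)\le\sqrt{\operatorname{tr}D\rho}+\sqrt{\operatorname{tr}(1-D)\sigma}.\tag{1}$$

### A. Quantum wiretap channel

A wiretap channel is an isometry $W:A\to BE$. Its marginals are the channel $W_1$ to Bob and the channel $W_2$ to Oscar. It is *degradable* if $W_2$ equals $W_1$ followed by some channel.

For an input state $\rho$, put $\varphi_\rho=\sum_i|i\rangle\otimes\sqrt\rho\,|i\rangle\in RA$ and $\Omega_\rho=W\varphi_\rho$. Let $\omega_\rho$ be the $RB$ marginal of $\Omega_\rho$. The *coherent information* is

$$I_c(\rho)=H(B)-H(RB)=\tfrac12\,[I(R;B)-I(R;E)].$$

Let $Q$ and $C_s$ be the quantum and secrecy capacities. By [18], $Q=0$ exactly when $I_c\le0$ for all inputs of all powers $W^{\otimes n}$. Likewise, $C_s=0$ exactly when $I(X;B^n)\le I(X;E^n)$ for all $n$ and all input ensembles labelled by $X$. Degradable channels have $C_s=Q$ [19].

We need the quantum coding theorem only at a small rate.

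**Lemma 1** ([18], [20]). *If $Q>0$, there are $q,c>0$ such that for large $m$ the following holds. There is a code for $\lfloor qm\rfloor$ qubits over $W^{\otimes m}$, with an isometric encoder, whose overall map to the decoded qubits and $E^m$ is within $2^{-cm}$ in diamond norm of $\sigma\mapsto\sigma\otimes\sigma_0$. Here $\sigma_0$ is a fixed state.*

### B. Entanglement cost

The entanglement of formation $E_F(\omega)$ is the least average marginal entropy in a decomposition of $\omega$ into pure states. The *entanglement cost* is $E_C(\omega)=\lim_n\frac1nE_F(\omega^{\otimes n})$ [15]. Both functions are convex and continuous [21], and $E_F$ is subadditive. Concavity of conditional entropy gives $I_c(\rho)\le E_C(\omega_\rho)$.

Every pure-state decomposition of $\omega_\rho$ results from a rank-one measurement of $E$ [22]. Thus $E_F(\omega_\rho)$ is the minimum of $H(B|Z)=H(R|Z)$ over such measurements. We set $\Gamma=\max_\rho E_C(\omega_\rho)$.

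The next lemma is the pure-state case of the marginal bound on entanglement cost.

**Lemma 2** ([17]). *Let $\theta\in(RB)^n$ be a unit vector, and let $\bar\theta$ be the average of its $n$ marginals on $RB$. Then $nE_C(\bar\theta)\le H(R^n)_\theta\le\log\mathrm{SR}(\theta)$.*

### C. Gaussian vectors

A *Gaussian vector* $g$ has independent standard complex Gaussian entries, so $\mathbb E|g_i|^2=1$. Write $g\cdot a=\sum_ig_ia_i$.

**Lemma 3** ([23], [24]). *There is an absolute constant $C$ for which the following hold.*

1. *Let $A_i$ be $d_1\times d_2$ matrices and $v=\max\{\|\sum A_iA_i^\dagger\|,\|\sum A_i^\dagger A_i\|\}$. Then $\mathbb E\|\sum g_iA_i\|^4\le(Cv\log(d_1+d_2))^2$. The same holds with independent uniform signs in place of the $g_i$.*
2. *If $f$ is real and $\delta$-Lipschitz, then $\Pr[f(g)\ge\mathbb Ef+t]\le e^{-t^2/\delta^2}$ for $t\ge0$.*
3. *(Sudakov.) If $\mathbb E\sup_{a\in\Lambda}\operatorname{Re}g\cdot a\le w$, then $\Lambda$ contains a $\delta$-net of size at most $\exp(Cw^2/\delta^2)$.*

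## III. MAC for a Quantum Wiretap Channel: The Model

**Syntax Model.** Alice and Bob share a uniform key $K\in\mathcal K$ and keep no other state between messages.

- To authenticate $M\in\mathcal M$, Alice draws fresh private coins $J$ uniformly from $[L]$. From $(M,K,J)$ she computes a classical string $S$ and a unit vector $\psi\in A^n$. She sends $S$ over the noiseless channel and $\psi$ over $W^{\otimes n}$.
- Bob receives a string $S'$ and the system $B^n$. He applies a measurement $\{D_m^{K,S'}\}$ with outcomes $m\in\mathcal M\cup\{\perp\}$, where $\perp$ means rejection.

The MAC is *deterministic* if $L=1$.

**Adversary Model.** Oscar has unlimited computing power and quantum memory. He may adaptively mix two kinds of attack, and after each one he learns whether Bob rejected.

- *Type I.* Oscar chooses $M$ and Alice encodes it. He receives $S$ and $E^n$, and then chooses $S'$. The system $B^n$ reaches Bob untouched. Oscar succeeds if Bob's output is neither $M$ nor $\perp$.
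- *Type II.* Oscar hands Bob any string and any state of $B^n$, possibly entangled with his memory. He succeeds if Bob does not reject.

**Authentication Property.** A sequence of MACs is *secure* if it has two properties.

1. *Completeness.* Without an attack, Bob outputs $M$ except with negligible probability, uniformly in $M$.
2. *Authentication.* An attacker making polynomially many attacks succeeds with negligible probability.

**Efficiency.** The measure in [1] is $\rho_{auth}=\frac1n\log|\mathcal M|$. Here it grows exponentially, so we use its *exponent* $\liminf_n\frac1n\log\log|\mathcal M|$. The *authentication capacity* $C_{auth}(\kappa,\mu)$ is the supremum of the exponents of secure MACs with

$$\log|\mathcal K|\le\kappa n+o(n),\qquad\log L\le\mu n+o(n).$$

We take $0\le\kappa<\infty$, and $\mu=\infty$ means that $L$ is unrestricted.

## IV. Our Scheme

### A. Random coding theorem

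Our code makes every transmission look alike. Bob and Oscar share one fixed state $\Theta$, and the tag only decides where Bob's half is placed inside his system. Oscar therefore learns almost nothing about the tag. He can steer Bob's half, but he cannot move it into the subspace of another tag.

**Theorem 1.** *Let $0\le\mu\le I_c(\rho)$ and $0<\eta<E_C(\omega_\rho)/4$. Put $L=\lceil2^{\mu n}\rceil$, and let $G$ be a register of $\lceil\eta n\rceil$ qubits. There is $c>0$ such that for large $n$ there exist*

- *a set $\mathcal T$ with $\log\log|\mathcal T|\ge n(\mu+E_C(\omega_\rho)-3\eta)$,*
- *a space $\mathcal H$ and a unit vector $\Theta\in\mathcal H\otimes E^n$,*
- *unit vectors $\psi_{t,j}\in A^nG$, isometries $U_{t,j}:\mathcal H\to B^nG$ and projectors $P_t$ on $B^nG$, for $t\in\mathcal T$ and $j\in[L]$,*

*with the following properties.*

1. *For every $t$, $\ \frac1L\sum_j\|W^{\otimes n}\psi_{t,j}-U_{t,j}\Theta\|\le2^{-cn}$.*
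2. *For every $t$ and $j$, $\ P_tU_{t,j}=U_{t,j}$.*
3. *For all $t'\ne t$, $\ \frac1L\sum_j\|P_{t'}U_{t,j}\|^2\le2^{-cn}$.*

The proof is given in the Appendix.

### B. Construction

Assume $Q>0$ and take the code of Theorem 1. Identify a field $\mathbb F$ of size $2^{\lfloor\log|\mathcal T|\rfloor}$ with a subset of $\mathcal T$. The messages are the polynomials over $\mathbb F$ of degree less than $2^{\kappa n}$.

The key is $K=(K_0,K_1)$. The first part is uniform in a fixed subset of $\mathbb F$ of size $2^{\lceil\kappa n+\sqrt n\rceil}$, which exists because $|\mathbb F|$ is doubly exponential. The second part is a uniform string of $\lceil\sqrt n\rceil$ bits, sent in secret as in [4].

1. *Encode.* Alice computes $T=M(K_0)$ and prepares $\psi_{T,J}\otimes|K_1\rangle$. She sends $A^n$ directly over $W^{\otimes n}$. She sends $G$ and $|K_1\rangle$ over further uses of $W$ with the code of Lemma 1. The noiseless channel carries $S=M$.
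2. *Decode.* On receiving $M'$, Bob decodes the code of Lemma 1 and measures the last register in the standard basis. He also measures $\{P_{T'},1-P_{T'}\}$ on $B^nG$, where $T'=M'(K_0)$. He outputs $M'$ if the outcomes are $K_1$ and $P_{T'}$, and rejects otherwise.

## V. Security Analysis

We compare the real game with one in which the key is never used. In that game Oscar's choices are independent of the key, so each attack is easy to bound.

**Theorem 2 (Authentication theorem).** *Let $Q>0$. The MAC of Section IV-B is secure and has exponentially small completeness error. For every $\rho$ and every $0\le\mu\le I_c(\rho)$,*

$$C_{auth}(\kappa,\mu)\ge\kappa+\mu+E_C(\omega_\rho).$$

*For $\mu=0$, deterministic MACs suffice.*

*Proof.* Game 0 is the real game.

Game 1 idealizes each transmission. Oscar receives the $E^n$ part of a fresh copy of $\Theta$, together with the state $\sigma_0$ of Lemma 1. After decoding, Bob holds $|K_1\rangle$ and the image of the $\mathcal H$ part under $U_{T,J}$. By Lemma 1 and property 1, each replacement changes the outcome distribution by an exponentially small amount. Oscar has no access to $J$ or to Bob's system. We may therefore postpone drawing $J$, applying $U_{T,J}$ and preparing $|K_1\rangle$ until Bob measures.

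In Game 2, Bob discards his system without measuring. He accepts exactly in the Type I steps with $M'=M$. Oscar never succeeds in this game. The key is never used, so it is independent of the joint state of Oscar, the messages and the $\mathcal H$ registers.

Take any step of Game 2, and suppose that Bob performed the measurement of Game 1 in that step. There are three cases.

- *Type I with $M'=M$.* He accepts with certainty, by property 2.
- *Type I with $M'\ne M$.* The polynomial $M-M'$ has fewer than $2^{\kappa n}$ roots, so $T'=T$ with probability at most $2^{-\sqrt n}$. Given $(M,M')$, the register $\mathcal H$ is in a state independent of $(K,J)$. If $T'\ne T$, property 3 bounds the acceptance probability by $2^{-cn}$, whatever that state is.
- *Type II.* The measured string is independent of $K_1$, so he accepts with probability at most $2^{-\sqrt n}$.

Thus his decision differs from that of Game 2 with probability at most $2^{-\sqrt n}+2^{-cn}$. The measured system is discarded, so the same number bounds the trace distance between the two resulting states of everything else.

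Now pass from Game 1 to Game 2 by replacing the verifications one at a time, starting with the earliest. Each replacement costs at most this amount. Polynomially many attacks therefore succeed with negligible probability in Game 0. The first case also proves completeness.

The MAC uses $W$ at most $n(1+2\eta/q)$ times for large $n$, and its key and coin rates are within the limits. Other block lengths are reached by leaving a few uses idle. Since $\log|\mathcal M|\ge2^{\kappa n}\log|\mathbb F|$, the exponent is at least

$$\frac{\kappa+\mu+E_C(\omega_\rho)-3\eta}{1+2\eta/q}.$$

Letting $\eta\to0$ proves the bound when $E_C(\omega_\rho)>0$. If $E_C(\omega_\rho)=0$, then $\mu=0$ and the claimed bound is $\kappa$. It follows by applying the construction to a power of $W$ and an input with $I_c>0$. ∎

## VI. Efficiency

### A. An upper bound

The attack has two parts. Oscar first measures $E^n$ so that a noticeable part of Bob's state falls into a known subspace of dimension about $2^{n\Gamma}$. Then he looks for another message whose state has almost the same component there. The first part adapts the reduction to independent inputs in [16], [25]. The second is a counting argument in the spirit of [3], [11].

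For a rank-one measurement $\{|e_z\rangle\langle e_z|\}$ of $E^n$, put $N_z=\langle e_z|W^{\otimes n}:A^n\to B^n$. Write $a=\dim A$.

**Lemma 4.** *Let $\eta>0$ and let $n$ be large. For every state $\bar\psi$ on $A^n$, there are a rank-one measurement of $E^n$ and projectors $\Pi_z$ on $B^n$ of rank at most $2^{n(\Gamma+3\eta)}$ such that*

$$w:=\sum_z\operatorname{tr}\Pi_zN_z\bar\psi N_z^\dagger\ \ge\ \tfrac14(n+1)^{-a^2}.$$

*Proof.* Along powers of two, the continuous functions $\rho\mapsto\frac1\ell E_F(\omega_\rho^{\otimes\ell})$ decrease to the continuous function $E_C(\omega_\rho)$. By Dini's theorem, one $\ell$ satisfies $E_F(\omega_\rho^{\otimes\ell})\le\ell(\Gamma+\eta)$ for all $\rho$.

We may assume that $\bar\psi$ is permutation invariant. Indeed, the measurement can permute $E^n$ at random and record the permutation in $z$, with $\Pi_z$ permuted accordingly. Then $\bar\psi$ has a purification in the symmetric subspace of $(RA)^n$. That subspace has dimension at most $(n+1)^{a^2}$, and its normalized projector is a mixture of pure tensor powers. Hence some $\rho$ satisfies

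$$F(\bar\psi,\rho^{\otimes n})^2\ge(n+1)^{-a^2}.$$

On each of $\lfloor n/\ell\rfloor$ blocks, use the measurement attaining $E_F(\omega_\rho^{\otimes\ell})$. Measure the remaining systems in any basis. On input $\rho^{\otimes n}$, Bob's conditional state on the full blocks is a product. Let $\Pi_z$ project onto its eigenvalues that are at least $2^{-n(\Gamma+2\eta)}$, and act as the identity on the remaining systems. This gives the rank bound.

On input $\rho^{\otimes n}$, the test $\Pi_z$ fails with probability $\Pr[\sum_iY_i>n(\Gamma+2\eta)]$. Here $Y_i\ge0$ is minus the logarithm of an eigenvalue sampled from the conditional state of block $i$. These variables are independent, with $\mathbb EY_i\le\ell(\Gamma+\eta)$ and $\mathbb E2^{Y_i/2}\le(\dim B)^{\ell/2}$. Chernoff's bound makes the failure probability at most $2^{-cn}$, with $c>0$ independent of $\rho$.

Finally, (1) with $D=\sum_zN_z^\dagger\Pi_zN_z$ gives $(n+1)^{-a^2/2}\le\sqrt w+2^{-cn/2}$. ∎

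**Lemma 5.** *Consider a MAC with completeness error $\delta$, and let $\bar\psi$ be its input state averaged over uniform $(M,K,J)$. Take a rank-one measurement and projectors $\Pi_z$ of rank at most $r$, with $w>0$ defined as in Lemma 4. Put $d=|\mathcal K|\,r\min\{L,r\}$. Then a single Type I attack succeeds with a probability $\varepsilon$ satisfying*

$$\frac w2\le\sqrt{\varepsilon+\frac{(18/w)^d\,a^n}{|\mathcal M|}}+\sqrt\delta .$$

*Proof.* Oscar chooses a uniform message $m$, sees the string $s$, and measures $E^n$ to get $z$. Define

$$\Phi_{m,s,z}=\frac1{\sqrt{|\mathcal K|L}}\sum_{(k,j):\ S(m,k,j)=s}|k\rangle|j\rangle\otimes N_z\psi_{m,k,j}.$$

The triple $(m,s,z)$ has probability $\|\Phi_{m,s,z}\|^2/|\mathcal M|$. Let $\phi$ be the normalization of this vector. If Oscar delivers $s'$, Bob outputs $m'$ with probability $\langle\phi,D_{m',s'}\phi\rangle$, where

$$D_{m',s'}=\sum_k|k\rangle\langle k|\otimes D^{k,s'}_{m'}.$$

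These probabilities do not change if we apply to the $j$ register a unitary depending on $(m,s,z,k)$. Choose it so that $\Pi_z\phi$ involves only the first $\min\{L,r\}$ values of $j$, which the Schmidt decomposition permits. Then $\Pi_z\phi$ lies in a subspace of dimension at most $d$ that depends only on $z$. The unit ball of this subspace has a $\sqrt{w/2}$-net with at most $(18/w)^d$ points. Let $\nu$ be the net point nearest to $\Pi_z\phi$.

Oscar can compute $\nu$. He samples $(m',s')$ from the conditional law of $(m,s)$ given $(z,\nu)$, and delivers $s'$. Let $\phi'$ be the vector for $(m',s',z)$. Given $(z,\nu)$, the vectors $\phi$ and $\phi'$ are independent and identically distributed, and $\Pi_z\phi$ has variance at most $w/2$. Since $\mathbb E\|\Pi_z\phi\|^2=w$,

$$\mathbb E\langle\phi',\phi\rangle=\mathbb E\big\|\mathbb E[\phi\mid z,\nu]\big\|^2\ge\mathbb E\big\|\mathbb E[\Pi_z\phi\mid z,\nu]\big\|^2\ge w/2.$$

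The triple $(m',s',z)$ has the honest distribution, so $\mathbb E\langle\phi',(1-D_{m',s'})\phi'\rangle\le\delta$. Also $\mathbb E\langle\phi,D_{m',s'}\phi\rangle\le\varepsilon+\Pr[m'=m]$. By (1) and Jensen's inequality,

$$w/2\le\sqrt{\varepsilon+\Pr[m'=m]}+\sqrt\delta.$$

Since $m'$ is generated from $(z,\nu)$ alone,

$$\Pr[m'=m]\le\sum_{z,\nu}\max_m\Pr[m,z,\nu]\le\frac{(18/w)^d}{|\mathcal M|}\sum_z\|N_z\|^2.$$

The last sum is at most $\operatorname{tr}\sum_zN_z^\dagger N_z=a^n$. ∎

**Theorem 3.** *For every channel and every $\mu\in[0,\infty]$, a secure MAC with key rate $\kappa$ and coin rate $\mu$ has exponent at most $\kappa+\min\{\mu,\Gamma\}+\Gamma$.*

*Proof.* Apply Lemma 5 to the measurement of Lemma 4. Then $1/w$ is polynomially bounded, and

$$\log d\le n(\kappa+\min\{\mu,\Gamma\}+\Gamma+6\eta)+o(n).$$

If the exponent exceeded the stated bound, then $(18/w)^da^n/|\mathcal M|$ would be negligible for small $\eta$. So $\varepsilon$ and $\delta$ could not both be negligible. ∎

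The next theorem shows when the key cannot be reused at all. Oscar learns a key that explains his own observations, and that key also fools Bob.

**Theorem 4.** *Let $\log|\mathcal K|$ be polynomially bounded. If $C_s=0$, no MAC is secure. If $Q=0$, no deterministic MAC is secure.*

*Proof.* Assume completeness. Let $\tau^E_{m,k}$ and $\tau^B_{m,k}$ be the states of $SE^n$ and $SB^n$ for message $m$ and key $k$. By requesting uniform messages, Oscar collects independent copies of $\tau_K$, where $\tau_k=\mathbb E_m\,|m\rangle\langle m|\otimes\tau^E_{m,k}$.

Given copies of one of $N$ known states, $\mathrm{poly}(\log N,1/\epsilon)$ copies suffice to select, with probability $0.9$, a state in the list within trace distance $\epsilon$ of it [26, Theorem 1.5]. So with probability $0.9$, polynomially many requests give Oscar a key $k'$ with $\|\tau_K-\tau_{k'}\|_1\le n^{-2}$. In that event, $\|\tau^E_{m,K}-\tau^E_{m,k'}\|_1\le1/n$ for all but a fraction $1/n$ of the messages.

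Fix the two keys and such a message, and let a uniform bit $X$ choose between the keys. The continuity bound for conditional entropy [21] depends only on the size of $X$, so $I(X;SE^n)=o(1)$.

Under either hypothesis, $I(X;B^n|S=s)\le I(X;E^n|S=s)$ for every $s$. If $C_s=0$, this holds for all ensembles. If the MAC is deterministic, the inputs are pure, so the difference of the two sides is a coherent information, which is at most zero when $Q=0$. Thus $I(X;SB^n)=o(1)$, and Pinsker's inequality gives $\|\tau^B_{m,K}-\tau^B_{m,k'}\|_1=o(1)$.

Oscar now picks a fresh uniform $m$ and submits $\tau^B_{m,k'}$ in a Type II attack. Bob accepts with probability at least $0.9-o(1)$. ∎

### B. Authentication capacity

Theorems 2 and 3 together give our main result.

**Theorem 5.** *Suppose that $Q>0$ and that some input $\rho$ has $E_C(\omega_\rho)=\Gamma$ and $I_c(\rho)\ge\mu\ge0$. Then*

$$C_{auth}(\kappa,\mu)=\kappa+\mu+\Gamma .$$

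**Corollary 1.**

1. *A degradable channel has $C_{auth}(\kappa,0)=\kappa+\Gamma$ if $C_s>0$. Otherwise it has no secure MAC of finite key rate.*
2. *The qubit erasure channel with $p<1/2$ has $C_{auth}(\kappa,\mu)=\kappa+\mu+1-p$ for $0\le\mu\le1-2p$.*
3. *A qubit Pauli channel with error entropy $H_0<1$ and Choi state $\omega$ has $C_{auth}(\kappa,\mu)=\kappa+\mu+E_C(\omega)$ for $0\le\mu\le1-H_0$.*
4. *Let any channel $W$ be used together with a noiseless quantum channel to Bob of dimension $d\ge\max\{2,\dim A\}$. The pair has $C_{auth}(\kappa,0)=\kappa+\log d+\Gamma(W)$.*

*Proof.* (1) Data processing gives $I(R;B)\ge I(R;E)$, so $I_c\ge0$ for every input. Since $Q=C_s$, Theorems 4 and 5 apply.

(2) Convexity gives $E_C(\omega_\rho)\le1-p$ for every $\rho$. For the maximally mixed input, Bob can announce the erasures and keep $1-p$ ebits per copy, so equality holds. This input has $I_c=1-2p$.

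(3) Teleportation through $\omega$ simulates the channel [27]. Every $\omega_\rho$ is therefore obtainable from $\omega$ by local operations and classical communication, and $\Gamma=E_C(\omega)$. The maximally mixed input has $I_c=1-H_0>0$.

(4) Moving a $d$-dimensional system from the reference to Bob raises the cost by at most $\log d$. Appending a maximally entangled state $\Phi_d$ raises it by exactly $\log d$, because $\Phi_d^{\otimes n}$ factors out of every vector in the support of $(\omega_\rho\otimes\Phi_d)^{\otimes n}$. So an optimal $\rho$ for $W$, tensored with the maximally mixed state, is optimal for the pair. Its coherent information is $I_c(\rho)+\log d\ge0$. ∎

Every entangled state has positive cost [28]. By part 4, every channel that is not entanglement breaking therefore increases the capacity of a large enough noiseless quantum channel, even if its own secrecy capacity is zero.

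### C. Comparison with two natural schemes

One natural scheme sends a fresh hash key and the hash value with a secrecy code. It reaches the exponent $\kappa+C_s$. Another corrects all errors with a quantum code and sends a fingerprint through it. By Theorem 3 for the noiseless channel, it reaches at most $\kappa+2Q$. In both schemes Bob removes the noise before he verifies.

The table lists the exponents for $\kappa=0$ and $p<1/2$. Here $\Gamma_p=h\big(\frac12+\sqrt{p(1-p)}\big)$ is the cost of the Choi state of the dephasing channel [29].

| Qubit channel | $C_s=Q$ | $C_{auth}(0,0)$ | $C_{auth}(0,Q)$ |
|---|---|---|---|
| Erasure probability $p$ | $1-2p$ | $1-p$ | $2-3p$ |
| Phase flip probability $p$ | $1-h(p)$ | $\Gamma_p$ | $\Gamma_p+1-h(p)$ |

For both channels, $C_{auth}(0,0)/C_s\to\infty$ as $p\to1/2$. For erasures, the exponents of the natural schemes tend to zero, while the capacity stays above $1/2$ until secure authentication becomes impossible at $p=1/2$. Since these numbers are exponents, the gain in $\rho_{auth}$ is exponential in $n$.

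## VII. Conclusion

We measured the advantage of verifying a tag without decoding it, over a quantum channel whose environment belongs to the attacker. Under the hypotheses of Theorem 5, each channel use contributes exactly the entanglement cost $\Gamma$ to the exponent of the message length.

Three questions remain open. The first is the capacity when every input attaining $\Gamma$ has negative coherent information. The second is the capacity with unlimited private coins, which for the channels of Theorem 5 lies between $\kappa+\Gamma+I_c(\rho)$ and $\kappa+2\Gamma$. The third is to find explicit codes in place of our random ones.

## Appendix

This Appendix proves Theorem 1. Fix $\rho$, drop it from the subscripts, and write $E_C=E_C(\omega)$.

### A. Useful lemmas

The first lemma finds a typical subspace in which every vector is highly entangled. Its third part is a form of the strong converse for entanglement cost in [17]. We derive it from Lemma 2, using the fact that a low-degree polynomial in local operators raises the Schmidt rank only slightly, as in [30].

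**Lemma 6.** *Let $0<\eta<E_C/4$ and $r=\lceil2^{n(E_C-2\eta)}\rceil$. There is $c_0>0$ such that, for large $n$, some subspace $\mathcal H\subseteq R^nB^n$ with projector $\Pi$ satisfies:*

1. $\|(1-\Pi)\Omega^{\otimes n}\|^2\le2^{-c_0n}$;
2. $\|\operatorname{tr}_{R^n}\Pi\|\le2^{-n(I_c-\eta/4)}$;
3. *the $r$ largest Schmidt probabilities of every unit vector in $\mathcal H$ sum to at most $2^{-c_0n}$.*

*Proof.* Since the cost is convex and continuous, there is a Hermitian $Y$ on $RB$ with $\operatorname{tr}Y\sigma\le E_C(\sigma)$ for all states $\sigma$ and $\operatorname{tr}Y\omega>E_C-\eta$. Choose $b\ge0$ with $Y+b\ge0$. Put

$$X=\frac1n\sum_{i=1}^n(Y_i+b),\qquad x_0=E_C-\eta+b,$$

and let $\Pi_0$ project onto the eigenvalues of $X$ that are at least $x_0$.

We first show that $\Pi_0$ nearly annihilates every unit vector $\phi$ with $\mathrm{SR}(\phi)\le r$. Let $d=\lceil\alpha n\rceil$. The operator $X^d$ is a sum of $\binom nd$ operators, each acting on $d$ pairs. For a small constant $\alpha>0$, this gives

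$$\mathrm{SR}(X^d\phi)\le r\binom nd(\dim R)^{2d}\le2^{n(E_C-3\eta/2)}.$$

Put $m_j=\langle\phi,X^j\phi\rangle$. If $m_{2d}>0$, Lemma 2 for the normalization of $X^d\phi$ gives $m_{2d+1}/m_{2d}\le x_0-\eta/2$. Jensen's inequality gives $m_{2d+1}\ge m_{2d}^{1+1/(2d)}$. So in all cases $m_{2d}\le(x_0-\eta/2)^{2d}$. Since $m_{2d}\ge x_0^{2d}\|\Pi_0\phi\|^2$,

$$\|\Pi_0\phi\|\le\Big(1-\frac{\eta}{2x_0}\Big)^{d}.\tag{2}$$

Let $\Pi_1$ project onto the eigenvalues of $\omega^{\otimes n}$ that are at least $2^{-n(H(RB)+\eta/9)}$. Let $\Pi_2$, acting on $B^n$, project onto the eigenvalues of $\omega_B^{\otimes n}$ that are at most $2^{-n(H(B)-\eta/9)}$. By Hoeffding's inequality, there is an exponentially small $\zeta$ with $\operatorname{tr}\Pi_i^\perp\omega^{\otimes n}\le\zeta^4$ for $i=0,1,2$.

Inside the range of $\Pi_1$, let $\mathcal H'$ be spanned by the eigenvectors of $\Pi_1(\Pi_0^\perp+\Pi_2^\perp)\Pi_1$ with eigenvalue at most $\zeta^2$. Let $\Pi'$ be its projector. Then

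$$\|\Pi_0^\perp v\|,\ \|\Pi_2^\perp v\|\le\zeta\|v\|\qquad(v\in\mathcal H').\tag{3}$$

Markov's inequality and $\Pi_1\omega^{\otimes n}\Pi_1\le\omega^{\otimes n}$ give $\operatorname{tr}(1-\Pi')\omega^{\otimes n}\le\zeta^4+2\zeta^2\le3\zeta^2$. We take $\mathcal H=\Pi_2\mathcal H'$.

By (3), $\|(1-\Pi)\Pi'\|\le\zeta$. Hence $\|(1-\Pi)\Omega^{\otimes n}\|\le3\zeta$, which proves part 1.

The operator $\Pi_2\Pi'\Pi_2$ has range $\mathcal H$, and its nonzero eigenvalues are at least $1-\zeta^2$. Therefore

$$\Pi\le2\,\Pi_2\Pi_1\Pi_2\le2\cdot2^{n(H(RB)+\eta/9)}\,\Pi_2\omega^{\otimes n}\Pi_2.$$

Tracing out $R^n$ proves part 2.

A unit vector $\theta\in\mathcal H$ equals $\Pi_2v$ for some $v\in\mathcal H'$ with $\|v\|\le2$. So (3) gives $\|\Pi_0^\perp\theta\|\le4\zeta$. The sum in part 3 is the maximum of $|\langle\phi,\theta\rangle|^2$ over unit $\phi$ with $\mathrm{SR}(\phi)\le r$. As $|\langle\phi,\theta\rangle|\le\|\Pi_0\phi\|+4\zeta$, (2) proves part 3. ∎

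The second lemma is the main step. A Gaussian vector $g$ maps each $\theta\in\mathcal H$ to a vector of Bob's. The many small Schmidt coefficients of $\theta$ contribute almost a full unit of norm to this image, in a direction that cannot be predicted. If the image also has a large component in a prescribed direction, its norm must exceed one. Sudakov's inequality makes this argument uniform in $\theta$, even when $\dim\mathcal H$ is far larger than $r$.

**Lemma 7.** *Let $0<\epsilon\le1$. Let $\mathcal H\subseteq\mathsf R\otimes\mathsf B$ be a subspace in which the $r$ largest Schmidt probabilities of every unit vector sum to at most $\epsilon$. For a Gaussian vector $g$, let $V_g:\mathcal H\to\mathsf B$ be the restriction of $\sum_ig_i\langle i|_{\mathsf R}$. If $P$ is a projector on $\mathsf B$ with $\mathbb E\|PV_g\|\le\epsilon$, then*

$$\Pr\big[\|V_g\|^2\le1+\epsilon\ \text{ and }\ \|PV_g\|\ge6\sqrt\epsilon\,\big]\le3e^{-c_1\epsilon^2r},$$

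*where $c_1>0$ is an absolute constant.*

*Proof.* First fix unit vectors $\theta\in\mathcal H$ and $b\in\mathsf B$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Schmidt probabilities of $\theta$. Then $V_g\theta=\sum_i\sqrt{\lambda_i}\,\xi_iv_i$, with orthonormal $v_i$ and independent standard complex Gaussians $\xi_i$. Split this vector as $x+y$, where $x$ contains the terms with $i\le r$. For $i>r$ we have $\lambda_i\le1/r$, and $\sum_{i>r}\lambda_i\ge1-\epsilon$.

For $s\ge0$,

$$\mathbb Ee^{-s\lambda|\xi|^2}=(1+s\lambda)^{-1}\le e^{-s\lambda+s^2\lambda^2/2}.$$

Chernoff's bound with $s=\epsilon r$ therefore gives $\Pr[\|y\|^2\le1-2\epsilon]\le e^{-\epsilon^2r/2}$. Moreover, $\langle b,y\rangle$ is a complex Gaussian of variance at most $1/r$, so $\Pr[|\langle b,y\rangle|\ge\sqrt\epsilon]\le e^{-\epsilon r}$.

Suppose that neither event occurs and that $\|V_g\|^2\le1+\epsilon$. Since $x\perp y$, we get $\|x\|^2\le3\epsilon$, and hence $|\langle b,V_g\theta\rangle|<3\sqrt\epsilon$. Thus

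$$\Pr\big[\|V_g\|^2\le1+\epsilon,\ |\langle b,V_g\theta\rangle|\ge3\sqrt\epsilon\,\big]\le2e^{-\epsilon^2r/2}.\tag{4}$$

Now write $\langle b,V_g\theta\rangle=g\cdot a(b,\theta)$. Let $\Lambda$ be the set of vectors $a(b,\theta)$ for unit $\theta\in\mathcal H$ and unit $b$ in the range of $P$. Then $\Lambda=-\Lambda$ and $\|PV_g\|=\max_{a\in\Lambda}\operatorname{Re}g\cdot a$. With $\delta^2=4C/r$, Lemma 3(3) gives a $\delta$-net $\Lambda_0\subseteq\Lambda$ of size at most $e^{\epsilon^2r/4}$.

The function

$$f(g)=\sup\{\operatorname{Re}g\cdot(a-a'):\ a,a'\in\Lambda,\ \|a-a'\|\le\delta\}$$

is $\delta$-Lipschitz and has mean at most $2\epsilon$. By Lemma 3(2), $\Pr[f\ge3\epsilon]\le e^{-\epsilon^2r/(4C)}$.

If $f(g)<3\epsilon$ and $\|PV_g\|\ge6\sqrt\epsilon$, then $|g\cdot a|\ge3\sqrt\epsilon$ for some $a\in\Lambda_0$. Summing (4) over $\Lambda_0$, the probability in the lemma is at most $e^{-\epsilon^2r/(4C)}+2e^{-\epsilon^2r/4}$. ∎

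### B. Proof of Theorem 1

**Proof idea.** Each codeword is obtained by contracting the reference system with a Gaussian vector. The register $G$ turns the relevant Gram matrices into averages of many independent terms. Consequently, a typical codeword embeds $\mathcal H$ almost isometrically, and two independent embeddings are almost orthogonal. We keep only the almost isometric embeddings. By Lemma 7, overlaps among these are doubly exponentially rare.

**Proof.** *Part I (random codewords).* Take $\mathcal H,\Pi,r,c_0$ from Lemma 6. Let $\Phi$ be maximally entangled on $G'G$, where $G'$ is a copy of $G$. Put $\mathsf R=R^nG'$ and $\mathsf B=B^nG$, and identify $\mathcal H$ with $\mathcal H\otimes\Phi\subseteq\mathsf R\otimes\mathsf B$. This only splits each Schmidt probability into equal parts, so Lemma 6(3) still holds. Define $V_g$ as in Lemma 7.

Let $\Theta$ be the normalization of $\Pi\Omega^{\otimes n}\otimes\Phi$, and put

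$$u_g=\Big(\sum_ig_i\langle i|_{\mathsf R}\Big)(\varphi^{\otimes n}\otimes\Phi)\in A^nG.$$

By Lemma 6(1),

$$\mathbb E\|W^{\otimes n}u_g-V_g\Theta\|^2=\|\Omega^{\otimes n}\otimes\Phi-\Theta\|^2\le2\cdot2^{-c_0n}.\tag{5}$$

A tag will be a tuple $\mathbf g=(g^1,\dots,g^L)$ of independent Gaussian vectors. Put $V_{\mathbf g}=[V_{g^1}\cdots V_{g^L}]:\mathcal H^{\oplus L}\to\mathsf B$. Splitting along a basis of $G$ gives

$$V_{\mathbf g}=|G|^{-1/2}\sum_{l=1}^{|G|}Z_l\otimes|l\rangle,$$

where $|G|=\dim G\ge2^{\eta n}$. The $Z_l$ are independent copies of the Gaussian series $Z=\sum_{i,j}\xi_{ij}A_i\otimes\langle j|$, in which $A_i$ is the restriction of $\langle i|_{R^n}$ to the subspace of Lemma 6.

We have $\sum_iA_i^\dagger A_i=1$ and $\sum_iA_iA_i^\dagger=\operatorname{tr}_{R^n}\Pi$. Hence $\mathbb EZ^\dagger Z=1$. By Lemma 6(2) and $\mu\le I_c$, the parameter of Lemma 3(1) for $Z$ is

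$$v=\max\{1,\ L\|\operatorname{tr}_{R^n}\Pi\|\}\le2\cdot2^{\eta n/4}.$$

All dimensions are $2^{O(n)}$, so $\mathbb E\|Z\|^4=O(n^2v^2)$.

For an independent tuple $\mathbf g'$,

$$V_{\mathbf g}^\dagger V_{\mathbf g}-1=\frac1{|G|}\sum_l(Z_l^\dagger Z_l-1),\qquad V_{\mathbf g}^\dagger V_{\mathbf g'}=\frac1{|G|}\sum_lZ_l^\dagger Z_l'.$$

Each is an average of independent mean-zero matrices $X_l$ with $\mathbb E\|X_l\|^2=O(n^2v^2)$. Inserting independent signs costs a factor of at most two in the expected norm. Lemma 3(1) for signs then gives, in both cases,

$$\mathbb E\Big\|\frac1{|G|}\sum_lX_l\Big\|\le\frac{O(\sqrt n)}{|G|}\Big(\sum_l\mathbb E\|X_l\|^2\Big)^{1/2}=O\Big(\frac{n^{3/2}v}{\sqrt{|G|}}\Big)\le2^{-\eta n/5}.\tag{6}$$

*Part II (selecting the tags).* Fix $0<\gamma<\min\{c_0/2,\eta/5\}$ and put $\epsilon=2^{-\gamma n}$. Call $\mathbf g$ *good* if

- (a) $\|V_{\mathbf g}^\dagger V_{\mathbf g}-1\|\le\epsilon$;
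- (b) $\mathbb E_{\mathbf g'}\|V_{\mathbf g}^\dagger V_{\mathbf g'}\|\le\epsilon/2$;
- (c) $\frac1L\sum_j\|W^{\otimes n}u_{g^j}-V_{g^j}\Theta\|\le\epsilon$, and every $u_{g^j}$ is nonzero.

By (5), (6) and Markov's inequality, a tuple is good with probability at least $1/2$ for large $n$.

Fix a good $\mathbf g$, and let $P_{\mathbf g}$ project onto the range of $V_{\mathbf g}$. By (a), $\|P_{\mathbf g}V_g\|\le2\|V_{\mathbf g}^\dagger V_g\|$ for every $g$. So (b) gives $\mathbb E_g\|P_{\mathbf g}V_g\|\le\epsilon$, and Lemma 7 applies with $P=P_{\mathbf g}$.

Say that $\mathbf g'$ *collides* with $\mathbf g$ if $\|P_{\mathbf g}V_{g'^j}\|\ge6\sqrt\epsilon$ for at least $\epsilon L$ indices $j$. If $\mathbf g'$ is good, each of its blocks has squared norm at most $1+\epsilon$. The blocks of an unconditioned tuple are independent. A union bound over the set of colliding indices therefore gives

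$$\Pr[\mathbf g'\text{ is good and collides with }\mathbf g]\le2^L\big(3e^{-c_1\epsilon^2r}\big)^{\epsilon L}\le e^{-c_1\epsilon^3rL/2},$$

where we used $\epsilon^3r\to\infty$.

Draw $N=\lfloor e^{c_1\epsilon^3rL/5}\rfloor$ independent tuples, each conditioned on being good. The expected number of colliding ordered pairs is at most $2N^2e^{-c_1\epsilon^3rL/2}<1$. Fix a choice $(\mathbf g_t)_{t\in\mathcal T}$ without collisions. Since $3\gamma<\eta$, for large $n$ we have

$$\log\log|\mathcal T|\ge n(\mu+E_C-3\eta).$$

*Part III (the three properties).* For $t\in\mathcal T$ and $j\in[L]$, write $V=V_{g_t^j}$ and $u=u_{g_t^j}$. Define

$$P_t=P_{\mathbf g_t},\qquad U_{t,j}=V(V^\dagger V)^{-1/2},\qquad\psi_{t,j}=u/\|u\|.$$

By (a), $U_{t,j}$ is an isometry and $\|U_{t,j}-V\|\le\epsilon$. Its range lies in that of $V_{\mathbf g_t}$, which is property 2.

Since $U_{t,j}\Theta$ is a unit vector, normalizing $W^{\otimes n}u$ at most doubles its distance from $U_{t,j}\Theta$. By (c), the average in property 1 is thus at most $4\epsilon$.

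Finally, $\mathbf g_t$ does not collide with $\mathbf g_{t'}$ when $t\ne t'$. So the average in property 3 is at most $\epsilon+(6\sqrt\epsilon+\epsilon)^2\le50\epsilon$. The theorem follows with any positive $c<\gamma$. ∎
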